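\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\intr}{\operatorname{int}}

\title{Central Synergistic Families of $n+1$ Feedback Laws\\ for the Global Stabilization of Control-Affine Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider smooth control-affine systems with convex input constraints on an $n$-dimensional manifold. We assume asymptotic controllability to a compact target, together with either 1) a smooth local stabilizer, or 2) the Lie algebra rank condition off the target. We prove that global stabilization then reduces to a single choice among $n+1$ static feedback laws. Each law is smooth and stabilizing on an invariant open set of full measure, and every state off the target lies in one of these sets. The number $n+1$ cannot be lowered in general, and asymptotic controllability alone is not sufficient. A hysteresis between the laws gives global asymptotic stability, with at most one jump from any prescribed compact set. On compact manifolds, we deduce a necessary and sufficient condition for the existence of an exp-synergistic family at an equilibrium with interior input.

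\medskip\noindent\emph{Key words:} Hybrid feedback; Synergistic potential functions; Asymptotic controllability; Attitude control.
\end{abstract}

\section{Introduction}
Many controllable systems cannot be stabilized by one continuous state feedback. The obstruction may come from the topology of the state space, as for the attitude of a rigid body \citep{Bhat}, or from the dynamics near the target, as for nonholonomic vehicles \citep{Brockett}. Synergistic hybrid feedback \citep{Mayhew} overcomes the first obstruction on $SO(3)$ by switching, with hysteresis, between the gradients of several potential functions.

In \citet{Berkane}, a non-differentiable potential function on $SO(3)$ is warped in six ways to obtain a central \emph{exp-synergistic} family. This family has a special property. No member has an undesired critical point, so each gradient law stabilizes, on its own, every attitude outside its singular set. Moreover, the six singular sets have no common point. The logic is therefore needed only to \emph{select} a law, and not to assemble a trajectory from pieces. Designs of this kind use the freedom to move in every direction, as does the atlas-based design of \citet{Casau}.

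For general asymptotically controllable systems, the available controllers do assemble trajectories from pieces. This is the case for the patchy feedbacks of \citet{Ancona}, and for the hybrid controllers of \citet{PGT} and \citet{GPT}. They use a countable family of local laws, with no bound in terms of the dimension on the number of laws or of switches. \citet{Prieur} combine time-optimal feedback with auxiliary laws near its singular set, for driftless systems. With a single law, \citet{Rifford} obtains almost global stabilization, and \citet{RT} obtain a repulsive singular set for driftless systems without singular minimizers. A single law leaves an exceptional set, and these results do not say how many laws are needed to remove it.

In this paper, we show that the property found by \citet{Berkane} does not depend on full actuation or on the group structure. For control-affine systems with convex input constraints in dimension $n$, we prove the following.
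\begin{itemize}
\item If the target has a smooth local stabilizer, then the set of all states that can be steered to it is the union of the regions of attraction of $n+1$ feedback laws. Each law is smooth on its region, and each region has full measure in that set. No rank condition is needed.
\item Without a local stabilizer, the same holds off the target for asymptotically controllable systems that satisfy the Lie algebra rank condition there. This includes systems that violate Brockett's condition.
\item When the regions cover all states off the target, a min-switch hysteresis gives global asymptotic stability, with at most one jump from any prescribed compact set.
\item On a compact manifold, an equilibrium with interior input admits an exp-synergistic family if and only if every state can be steered to it and the linearization is stabilizable. In that case, $n+1$ members and one jump suffice for global exponential stability.
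\item Fewer than $n+1$ regions do not suffice in general. On $SO(3)$, four are necessary and sufficient, with two inputs as well as with three. We also give an asymptotically controllable system for which no number of regions suffices.
\end{itemize}
The bound is a feedback analogue of the dimension bounds for the Lusternik--Schnirelmann category \citep{Cornea} and for open-loop motion planners \citep{Farber}. Their proofs treat disjoint sets of initial states independently. This is not possible for static feedback, because trajectories from different sets may meet. We instead randomize the boundaries of a patchy feedback and apply Sard's theorem.

\section{Preliminaries and Problem Formulation}
\subsection{Notations}
Let $M$ be a connected smooth $n$-manifold without boundary, with a complete Riemannian metric. Smooth means $\mathcal C^\infty$. The target $\A\subset M$ is nonempty and compact, and $|x|_\A$ is the distance from $x$ to $\A$. The derivative of a function $h$ along a vector field $Y$ is written $Yh$. When convenient, $M$ is regarded as a closed submanifold of some $\R^d$. Hybrid systems are understood in the sense of \citet{GST}.

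\subsection{Models}
Consider the system
\begin{equation}\label{sys}
\dot x=f(x,u)=g_0(x)+\sum_{i=1}^m u_ig_i(x),\qquad u\in U,
\end{equation}
where the $g_i$ are smooth and $U\subset\R^m$ is convex with nonempty interior. The set $U$ may be bounded. Open-loop controls are measurable and locally bounded. For a feedback $\kappa$, we put $Y_\kappa(x)=f(x,\kappa(x))$.

Let $\mathcal N$ consist of $\A$ and of all states from which some trajectory tends to $\A$, in finite or infinite time. The system is \emph{asymptotically controllable} if $\mathcal N=M$ and, for every $\varepsilon>0$, this trajectory can be kept in $\{|x|_\A<\varepsilon\}$ when the initial state is close enough to $\A$. The \emph{Lie algebra rank condition} holds at $x$ if $g_0,\dots,g_m$ and their iterated brackets span $T_xM$.

\subsection{Central families and problem statement}
\begin{definition}[Mode]\label{def:mode}
A mode is a pair $(\Omega,\kappa)$, where $\Omega\subset M$ is open and either contains $\A$ or is disjoint from it, $\kappa:\Omega\to U$ is smooth, and the following hold.
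\begin{itemize}
\item[(i)] Every maximal forward trajectory of $Y_\kappa$ in $\Omega$ tends to $\A$.
\item[(ii)] For every $\varepsilon>0$, the trajectories starting close enough to $\A$ remain in $\{|x|_\A<\varepsilon\}$.
\item[(iii)] There is a forward invariant set $F\subset\Omega$, with $F\cup\A$ compact, whose interior is entered by every trajectory.
\end{itemize}
\end{definition}
If $\A\subset\Omega$, this says that $\A$ is asymptotically stable with region of attraction $\Omega$. If $\A\cap\Omega=\emptyset$, a trajectory may reach $\A$ in finite time, and is then regarded as stopped. By (i), (ii) and continuous dependence, the attraction is uniform on compact subsets of $\Omega$. For the same reasons, the stopped flow is continuous when $\A$ is a point.

\begin{definition}[Central family]
Finitely many modes $(\Omega_q,\kappa_q)$, $q\in\Q$, form a central family on an open set $X$ if $\bigcup_q\Omega_q=X$, and each $\Omega_q$ contains $X\cap\A$ and has full measure in $X$.
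\end{definition}
The set $X\setminus\Omega_q$ is the \emph{singular set} of the mode $q$. No regularity of the feedback is required there. With a central family, it suffices to choose $q$ once, so that $x(0)\in\Omega_q$.

To automate the choice, take continuous functions $\U_q:X\to[0,\infty]$ whose minimum is finite, and a gap $\delta>0$. The min-switch controller of \citet{Mayhew} is
\begin{equation}\label{hyb}
\begin{cases}
u=\kappa_q(x),\quad \dot q=0, & (x,q)\in C=\{\U_q(x)-\min_p\U_p(x)\le\delta\},\\
q^+\in\arg\min_p\U_p(x), & (x,q)\in D=\{\U_q(x)-\min_p\U_p(x)\ge\delta\}.
\end{cases}
\end{equation}

\begin{definition}[Exp-synergism]\label{def:exp}
Let $\A=\{x^*\}$ and $f(x^*,u^*)=0$. For each $q$ in a finite set $\Q$, let $\Omega_q\ni x^*$ be open, and let $\kappa_q:\Omega_q\to U$ be smooth with $\kappa_q(x^*)=u^*$. Let $\U_q:M\to[0,\infty)$ be continuous, and $\mathcal C^1$ on $\Omega_q$. These data are exp-synergistic if there are $\delta,\alpha_1,\alpha_2,\alpha_3>0$ such that
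\begin{align}
&\alpha_1|x|_\A^2\le\U_q(x)\le\alpha_2|x|_\A^2, &&(x,q)\in M\times\Q,\label{exp1}\\
&x\in\Omega_q\quad\text{and}\quad Y_{\kappa_q}\U_q(x)\le-\alpha_3|x|_\A^2, &&(x,q)\in C.\label{exp2}
\end{align}
\end{definition}
This adapts the notion of \citet{Berkane} to \eqref{sys}. For gradient feedback, the inequality in \eqref{exp2} is their lower bound on the gradient.

Our problem is to determine when such families exist, and how many members they need.

\section{Main results}
We first show what a central family provides in closed loop, and then construct such families. All proofs are in the Appendix.

\subsection{Global Hybrid Feedback from a Central Family}
\begin{thm}\label{thm:hyb}
Suppose that \eqref{sys} has a central family on $X=M$ or on $X=M\setminus\A$. For every compact $B\subset M$, there are functions $\U_q$ such that, for every $\delta>0$, the closed loop \eqref{sys}--\eqref{hyb} has the following properties.
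\begin{itemize}
\item[(a)] It satisfies the hybrid basic conditions relative to $X\times\Q$.
\item[(b)] The set $\A\times\Q$ is stable, and every maximal solution tends to it after finitely many jumps.
\item[(c)] A solution with $x(0,0)\in B$ jumps at most once, whatever its initial mode.
\end{itemize}
\end{thm}
If $M$ is compact, one can take $B=M$. Property (a) is the usual hypothesis for robustness to small perturbations \citep[Chapters 6--7]{GST}. When $X=M\setminus\A$, it is asserted only off the target.

\subsection{Construction of Central Families}
\begin{thm}\label{thm:loc}
Suppose that a smooth $U$-valued feedback $\kappa_{\rm loc}$ renders $\A$ locally asymptotically stable. Then $\mathcal N$ is open, and \eqref{sys} has a central family of $n+1$ modes on $\mathcal N$. All its feedback laws coincide with $\kappa_{\rm loc}$ near $\A$.
\end{thm}

When no local stabilizer exists, the usual patchy trajectories cross infinitely many patches on their way to the target. The next result removes these switches as well.

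\begin{thm}\label{thm:larc}
Suppose that \eqref{sys} is asymptotically controllable and satisfies the Lie algebra rank condition on $M\setminus\A$. Then it has a central family of $n+1$ modes on $M\setminus\A$.
\end{thm}

\begin{remark}
Both proofs produce an infinite sequence of modes such that each state is singular for at most $n$ of them. Any $n+1$ of these modes form a central family. In particular, $n+1+k$ of them tolerate the loss of any $k$.
\end{remark}

\begin{thm}\label{thm:exp}
Let $M$ be compact, $\A=\{x^*\}$, and $f(x^*,u^*)=0$ with $u^*\in\intr U$. An exp-synergistic family exists if and only if $\mathcal N=M$ and the linearization of \eqref{sys} at $(x^*,u^*)$ is stabilizable. In that case, it can be chosen with $n+1$ members that form a central family on $M$, and so that every solution of \eqref{sys}--\eqref{hyb} jumps at most once and satisfies
\begin{equation}\label{ges}
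|x(t,j)|_\A\le\sqrt{\alpha_2/\alpha_1}\;e^{-\alpha_3t/(2\alpha_2)}\,|x(0,0)|_\A .
\end{equation}
\end{thm}

The next two propositions show the limits of these results.

\begin{proposition}\label{prop:low}
Let $\A$ be a point, and suppose that some product of $k$ classes in $H^1(M;\mathbb Z_2)$ is nonzero. If the domains of $N$ modes cover $M\setminus\A$, then $N\ge k+1$. In particular, on the real projective space and on the torus of dimension $n$, every system needs at least $n+1$ such modes.
\end{proposition}

\begin{proposition}\label{prop:ex}
There is a smooth asymptotically controllable system \eqref{sys}, with $n=3$, $m=2$ and $U$ compact, for which some states outside $\A$ belong to the domain of no mode.
\end{proposition}

\begin{remark}
Proposition~\ref{prop:low} concerns laws that complete the task on their own. Controllers that rely on later switches can use fewer laws.
\end{remark}

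\section{Application to Attitude Control on $SO(3)$}
Let $e_1,e_2,e_3$ be the standard basis of $\R^3$, and write $[a]_\times b=a\times b$. Consider the kinematic model
\begin{equation}\label{kin}
\dot R=R\Big[\sum_{i=1}^m u_ie_i\Big]_\times,\qquad |u_i|\le1,\quad m\in\{2,3\},
\end{equation}
with target $R=I$. Consider also a rigid body with two bounded torques,
\begin{equation}\label{dyn}
\dot R=R[\omega]_\times,\qquad J\dot\omega=[J\omega]_\times\omega+u_1e_1+u_2e_2,\qquad|u_i|\le1,
\end{equation}
where $J=\operatorname{diag}(J_1,J_2,J_3)>0$ and $J_1\ne J_2$, with target $(R,\omega)=(I,0)$.

For $m=3$, Theorem~\ref{thm:exp} applies to \eqref{kin}. For $m=2$, Brockett's condition fails. However, $[g_1,g_2]$ supplies the missing direction, and the Chow--Rashevskii theorem gives asymptotic controllability, so Theorem~\ref{thm:larc} applies.

In \eqref{dyn}, the bracket $[g_1,[g_2,g_0]]$ is a nonzero constant multiple of $\partial/\partial\omega_3$, and the brackets $[\partial/\partial\omega_i,g_0]$ project onto a basis of $T_RSO(3)$. Hence the rank condition holds. The system is controllable with bounded torques \citep{Crouch} and small-time locally controllable at rest \citep{Kerai}, so it is asymptotically controllable.

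Since $SO(3)$ is the real projective $3$-space, Proposition~\ref{prop:low} applies to both models with $k=3$. We obtain the following result.

\begin{corollary}
For \eqref{kin}, the least number of modes whose domains cover all states off the target is four, both for $m=2$ and for $m=3$. For $m=3$, four modes give global exponential stability with at most one jump. For \eqref{dyn}, the least number lies between four and seven.
\end{corollary}

\section{Conclusion}
For asymptotically controllable control-affine systems that have a smooth local stabilizer or satisfy the rank condition, one choice among $n+1$ almost globally stabilizing laws is enough for global stabilization. The bound is attained on $SO(3)$. The construction proves existence but gives neither closed-form laws nor bounds on their derivatives. It remains open to determine the least number of modes for a given system, such as \eqref{dyn}.

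\appendix
\section{Proof of Theorem \ref{thm:hyb}}
Enlarge $B$ to a compact neighborhood of $\A$. Choose sets $Z_q\subset\Omega_q$ that are closed in $X$ and cover $X$. Let $\phi^q_t$ be the flow of the mode $q$, and let $F_q$ be as in Definition~\ref{def:mode}. Let $K_q\subset\Omega_q$ be the union of $F_q$, $\A\cap X$, and the forward trajectories from $Z_q\cap B$. This set is forward invariant.

It is also closed in $X$. Indeed, suppose that $\phi^q_{t_j}(z_j)\to x\in X$ with $z_j\in Z_q\cap B$. If $X=M\setminus\A$, property (ii) keeps the $z_j$ away from $\A$. So in both cases we may assume that $z_j\to z\in Z_q\cap B$. Choose $T$ with $\phi^q_T(z)\in\intr F_q$. For large $j$, either $t_j\le T$ or $\phi^q_{t_j}(z_j)\in F_q$. Either alternative, along a subsequence, gives $x\in K_q$.

Take a continuous $w_q:X\to[0,\infty]$ that vanishes on $K_q$ and is infinite exactly off $\Omega_q$. Set
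\[
\U_q(x)=\sup_{t\ge0}w_q(\phi^q_t(x))\quad\text{on }\Omega_q,\qquad \U_q=\infty\quad\text{on }X\setminus\Omega_q .
\]
By (iii), the supremum can locally be taken over a fixed compact time interval. So $\U_q$ is finite and continuous on $\Omega_q$. Since $\U_q\ge w_q$, it is continuous on $X$. It is nonincreasing along $\phi^q$, and $\min_q\U_q=0$ on $B\cap X$.

Consequently $C$ and $D$ are relatively closed, $x\in\Omega_q$ on $C$, and the jump map is outer semicontinuous. This proves (a).

After the first jump, $\U_q(x)$ is finite, and each further jump lowers it by at least $\delta$. So there are finitely many jumps. Every point outside $D$ is interior to $C$, so a maximal solution ends with a maximal trajectory of one mode, and tends to $\A$.

Suppose that $x(0,0)\in B$. If initially $\U_q>\delta$, the solution jumps at once to the value $0$. Otherwise $\U_q\le\delta$ at all times, and a jump can only lead to the value $0$. No jump is possible from that value, which proves (c). Stability follows by applying (ii) twice.

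\section{Proof of Theorem \ref{thm:loc}}
The patches below are a form of those of \citet{Ancona} and \citet{GPT}. The step that bounds the number of modes is Lemma~\ref{lem:sard}.

\subsection{Patch systems}
A \emph{patch} in an open set $X$ consists of an open set $O_\alpha\subset X$ and smooth maps $\kappa_\alpha:O_\alpha\to U$ and $h_\alpha:O_\alpha\to\R$. We write $Y_\alpha=Y_{\kappa_\alpha}$ and call $P_\alpha=\{h_\alpha<-1\}$ the \emph{core}. For patches indexed by a countable totally ordered set $I$, put
\[
G_\alpha=\bigcup_{\beta<\alpha}P_\beta,\qquad B_\alpha=\{h_\alpha\le1\}\setminus G_\alpha .
\]
They form a \emph{patch system} if the following hold.
\begin{itemize}
\item[(P1)] The cores cover $X$, and for each $\alpha$ the family $(O_\beta)_{\beta\le\alpha}$ is locally finite in $X$.
\item[(P2)] If $\alpha$ is not the least element of $I$, then $B_\alpha$ is compact and $Y_\alpha h_\alpha<0$ on $O_\alpha$.
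\item[(P3)] If $I$ has a least element, denoted $0$, then $(O_0,\kappa_0)$ satisfies (i) and (ii) of Definition~\ref{def:mode}, and all its trajectories enter $P_0$. Moreover, $B_0\cup\A$ is compact, $B_0$ is closed in $X$, and $Y_0h_0<0$ on $\{|h_0|\le1\}$.
\end{itemize}
The patch $0$ is called \emph{terminal}.

\begin{lemma}\label{lem:chain}
Let $G,W\subset X$ be open, and let $K\subset W$ be compact. Suppose that every point of $K$ can be steered into $G$ within $W$. Then there is a finite list of patches, with domains relatively compact in $W$, whose cores cover $K\setminus G$. Each satisfies (P2), with $G_\alpha$ replaced by the union of $G$ and the preceding cores.
\end{lemma}
\begin{proof}
Suppose first that a constant control in $\intr U$ takes $x\notin G$ into $G$ at a time $\tau$, within $W$. Reducing $\tau$ modulo the period if the orbit is periodic, we may assume that this arc is injective. It has a flow box $O=(-\eta,\tau+\eta)\times\{|\xi|<r\}$, with coordinates $(s,\xi)$, in which the vector field is $\partial/\partial s$ and $x=(0,0)$. For small $\eta$ and $r$, the box is relatively compact in $W$ and its part $\{s\ge\tau\}$ lies in $G$. Let
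\[
h(s,\xi)=\frac{4|\xi|^2}{r^2}+\frac{\eta}{2(s+\eta)}-2 .
\]
Then $\partial_sh<0$, $h(x)<-1$, and $\{h\le1\}\setminus G$ is compact.

In general, $G$ and $W$ are open, so the control steering $x$ can be replaced by a piecewise constant one with values in $\intr U$. Apply the construction to its pieces, from the last to the first, adding each new core to $G$. Finitely many of the resulting lists cover $K\setminus G$. Concatenate them.
\end{proof}
We call such a list a \emph{block}. Property (P2) is preserved when $G_\alpha$ is enlarged.

\subsection{Random levels}
Fix a patch system and levels $c\in(-1,1)^I$. By (P1), each $x\in X$ has an \emph{index}
\[
\iota(x)=\min\{\alpha:\ x\in O_\alpha,\ h_\alpha(x)\le c_\alpha\}.
\]
A point of index $\beta$ lies in $B_\beta\cap\{h_\beta\le c_\beta\}$, which is closed in $X$. By local finiteness, each set $\{\iota<\alpha\}$ is therefore closed in $X$.

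The \emph{ideal trajectory} from $x$ follows the field $Y_{\iota(x)}$ until the index drops, then follows the new field, and so on. By (P2), a nonterminal index drops after a positive finite time. We obtain times $0=t_0<t_1<\cdots$ and indices $\alpha_0>\alpha_1>\cdots$, with $h_{\alpha_k}(x(t_k))=c_{\alpha_k}$ for $k\ge1$.

Call $y\in X$ \emph{ordinary} in either of two cases.
\begin{itemize}
\item The index is constant near $y$.
\item There are $\beta<\alpha$ such that $y\in O_\alpha\cap O_\beta$, $h_\beta(y)=c_\beta$ and $Y_\alpha h_\beta(y)<0$. Moreover, near $y$ the index is $\beta$ on $\{h_\beta\le c_\beta\}$ and $\alpha$ on $\{h_\beta>c_\beta\}$.
\end{itemize}
The ordinary points form an open set $\mathcal O$. Those of the second kind form a hypersurface $\Sigma$, closed in $\mathcal O$, which $Y_\alpha$ and $Y_\beta$ cross in the same direction. Call $x$ \emph{regular for $c$} if its whole ideal trajectory lies in $\mathcal O$.

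\begin{lemma}\label{lem:sard}
Let $c^0,c^1,\dots$ be level vectors whose coordinates are all independent and uniformly distributed in $(-1,1)$.
\begin{itemize}
\item[(a)] A given point is almost surely regular for $c^0$. Almost surely, the points that are regular for $c^0$ have full measure in $X$.
\item[(b)] Almost surely, every point of $X$ is regular for all but at most $n$ of the vectors $c^q$.
\end{itemize}
\end{lemma}
\begin{proof}
Suppose that $x$ is not regular for $c$. At times other than the $t_k$, the current function $h_\alpha$ is strictly below $c_\alpha$, so the index is locally constant. Hence some $y=x(t_k)$ is not ordinary. We claim that one of the following holds.
\begin{itemize}
\item[(T)] $k\ge1$ and $Y_{\alpha_{k-1}}h_{\alpha_k}(y)=0$.
\item[(C)] $h_\gamma(y)=c_\gamma$ for some $\gamma\notin\{\alpha_1,\dots,\alpha_k\}$.
\end{itemize}
If $k=0$, then (C) holds with $\gamma=\alpha_0$. Let $k\ge1$, $\alpha=\alpha_{k-1}$ and $\beta=\alpha_k$. Then $y\in B_\alpha$, $h_\alpha(y)<c_\alpha$ and $Y_\alpha h_\beta(y)\le0$. If (T) fails, $y$ must be a limit of points with $h_\beta>c_\beta$ and with index less than $\alpha$. By local finiteness, this index can be taken to be a fixed $\gamma\ne\beta$. Then $h_\gamma(y)\le c_\gamma$, so $\beta<\gamma<\alpha$. Strict inequality $h_\gamma(y)<c_\gamma$ would make the index drop before $t_k$. Thus (C) holds.

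For an itinerary $\alpha_0>\dots>\alpha_k$ and durations $\tau\in\R^k$, let $y_0=x$, and let $y_i$ be the image of $y_{i-1}$ under the time-$\tau_i$ flow of $Y_{\alpha_{i-1}}$. Define
\[
\Psi(x,\tau)=\big(h_{\alpha_1}(y_1),\dots,h_{\alpha_k}(y_k)\big)
\]
in case (T). In case (C), append the component $h_\gamma(y_k)$. This gives countably many smooth maps on open subsets of $X\times\R^k$, and they do not depend on $c$.

At an irregular point $x$, with its actual durations $\tau$, the components of $\Psi(x,\tau)$ are distinct coordinates of $c$, and $\partial_\tau\Psi$ is not surjective. Indeed, in case (T) this matrix is triangular with a zero on the diagonal. In case (C) it has more rows than columns.

For fixed $x$, these coordinates of $c$ thus form a critical value of $\Psi(x,\cdot)$. By Sard's theorem, this has probability zero. The set of pairs $(x,c)$ for which it happens is Borel, since critical sets are $\sigma$-compact. Fubini's theorem completes the proof of (a).

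Suppose now that $x$ is irregular for $n+1$ of the vectors, say $c^0,\dots,c^n$. Let $\Psi^q$ be the corresponding maps, with $d_q$ components each, and consider
\[
(x,\tau^0,\dots,\tau^n)\longmapsto\big(\Psi^0(x,\tau^0),\dots,\Psi^n(x,\tau^n)\big).
\]
At the point in question, its rank is at most
\[
n+\sum_{q=0}^n(d_q-1)=\sum_{q=0}^nd_q-1 .
\]
So $\sum_qd_q$ independent uniform variables form a critical value of one of countably many fixed smooth maps. Sard's theorem gives (b).
\end{proof}

\subsection{Smoothing}
On $\mathcal O$, let $\Phi(x)$ be $\{Y_{\iota(x)}(x)\}$ off $\Sigma$, and the segment $[Y_\alpha(x),Y_\beta(x)]$ on $\Sigma$. This map is upper semicontinuous with compact convex values. Solutions of $\dot x\in\Phi(x)$ cross $\Sigma$ at isolated times. They are therefore unique in both time directions, and they are the ideal trajectories.

An \emph{$\varepsilon$-solution} is a curve whose velocity at $x$ is within $\varepsilon$ of the convex hull of the values of $\Phi$ on the $\varepsilon$-ball about $x$. We use the standard closure theorem \citep[\S7]{Filippov}: if $\varepsilon_k\to0$, any sequence of $\varepsilon_k$-solutions of bounded duration in a compact subset of $\mathcal O$ has a subsequence that converges uniformly to a solution. In particular, ideal trajectories in $\mathcal O$ depend continuously on their initial points.

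Let $\Omega\subset\mathcal O$ be open, and let $\varepsilon:\Omega\to(0,\infty)$ be continuous. Cover $\Omega$ by small open sets of two kinds. A set of the first kind has constant index $\alpha$, and we attach $\kappa_\alpha$ to it. A set of the second kind is a neighborhood of a point of $\Sigma$ as in the definition above, and we attach $\kappa_\beta$ to it. Combine these laws by a partition of unity. The result $\kappa$ is smooth, and it is $U$-valued by convexity. Since \eqref{sys} is affine in $u$, a fine enough cover gives the following.
\begin{itemize}
\item[(S1)] We have $\kappa(x)=\kappa_{\iota(x)}(x)$ if $x\in\Sigma$, if $\iota(x)=0$, or if $x$ is farther than $\varepsilon(x)$ from $\Sigma$.
\item[(S2)] The trajectories of $Y_\kappa$ are $\varepsilon(x)$-solutions.
\end{itemize}

\begin{lemma}\label{lem:smooth}
Suppose that $I$ is well ordered. For any $c$, the set $\Omega$ of regular points is open and contains $\{h_0\le-1\}$. It carries a smooth feedback, equal to $\kappa_0$ where $\iota=0$, whose trajectories all enter $P_0$ without leaving $\Omega$. The index is nonincreasing along these trajectories.
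\end{lemma}
\begin{proof}
The indices of an ideal trajectory decrease, so it reaches the terminal patch and then enters $P_0$. The open set $\{h_0<c_0\}$ is forward invariant and consists of regular points. By continuous dependence, $\Omega$ is open. For the same reason, the ideal trajectories from a compact subset of $\Omega$ enter $P_0$ in bounded time, and stay in a compact subset of $\Omega$ until then.

Choose compact sets $\emptyset=E_0\subset E_1\subset\cdots$ that exhaust $\Omega$, and times $T_i$, as follows. The ideal trajectories from $E_i$ enter $P_0$ before the time $T_i$, and $\intr E_{i+1}$ contains $E_i$ and these trajectories up to their entry. By the closure theorem, there is $\varepsilon_i>0$ such that an $\varepsilon_i$-solution in $E_{i+1}\setminus P_0$ starting in $E_i$ can neither reach $\partial E_{i+1}$ nor last for the time $T_i$.

The sets $E_{i+1}\setminus\intr E_{i-1}$ form a locally finite family in $\Omega$. So we can smooth with $\varepsilon\le\varepsilon_i$ on each of them. A trajectory of $Y_\kappa$ from $E_i$ then enters $E_{i-1}\cup P_0$ without leaving $E_{i+1}$. By induction, it enters $P_0$. By (S1), it crosses $\Sigma$ only toward the smaller index.
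\end{proof}

\subsection{End of the proof}
Let $\kappa_0=\kappa_{\rm loc}$, and let $O_0$ be its region of attraction, with flow $\phi_t$. The set $\mathcal N$ consists of the states that can reach $O_0$, so it is open. Take $X=\mathcal N$.

Let $K\subset O_0$ be a compact forward invariant neighborhood of $\A$. Let $\psi\ge0$ be smooth and proper on $O_0$, and zero near $K$. Choose a smooth $\varrho\ge|Y_0\psi|$ that vanishes exactly on $K$, and put
\begin{equation}\label{lyap}
V(x)=\int_0^\infty\varrho(\phi_t(x))\,dt .
\end{equation}
Then $V$ is smooth, $V=0$ on $K$, $V\ge\psi$, and $Y_0V=-\varrho$. Hence $h_0=V-2$ defines a terminal patch.

Cover $X$ by countably many compact sets. Apply Lemma~\ref{lem:chain} to each, with $G=P_0$ and $W=X$, and list the blocks one after another. This is a patch system with $I\subset\mathbb N$. Choose $c^0,c^1,\dots$ satisfying the almost sure conclusions of Lemma~\ref{lem:sard}, and apply Lemma~\ref{lem:smooth} to each. The resulting laws equal $\kappa_{\rm loc}$ on the neighborhood $F=\{h_0\le-1\}$ of $\A$, so they define modes. By Lemma~\ref{lem:sard}, any $n+1$ of them form a central family on $\mathcal N$.

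\section{Proof of Theorem \ref{thm:larc}}
Here $X=M\setminus\A$. We build a terminal patch out of thin tubes that end at $\A$. Each tube is an infinite chain of funnels, in the sense of \citet{Burridge}, carried by one smooth feedback. The chain must contain an open set of trajectories. This requires funnels whose entrance does not shrink when the exit is made small.

\subsection{Funnels with a fixed entrance}
Call an arc of $Y_\kappa$ \emph{abnormal} if some nonzero solution of $\dot\lambda=-\lambda\,\partial_xf(x,u)$, with $u=\kappa(x)$, annihilates $g_0,\dots,g_m$ along it. The next lemma is a variant of the genericity results of \citet{Sontag} and \citet{Coron}.

\begin{lemma}\label{lem:gen}
Under the rank condition, the patches in Lemma~\ref{lem:chain} can be chosen with $\kappa_\alpha$ valued in $\intr U$ and with no abnormal arc.
\end{lemma}
\begin{proof}
Before choosing each flow box, replace the constant control $u$ by $\kappa=u+p$, where $p:\R^d\to\R^m$ is a small polynomial of degree at most $2n$. The trajectory still reaches $G$ within $W$. We show that, for almost every $p$, no nonconstant arc is abnormal.

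For an iterated bracket $Z$ of $g_0,\dots,g_m$, put
\[
\varphi_Z(t)=\frac{d}{dt}(\lambda Z)=\lambda[g_0,Z]+\sum_{i=1}^m\kappa_i(x)\,\lambda[g_i,Z].
\]
On an abnormal arc, consider the brackets $Z$ with $\lambda Z\equiv0$. They include $g_0,\dots,g_m$, and $\varphi_Z\equiv0$ for each of them. Suppose that this class were stable under $[g_i,\cdot]$ for all $i\ge1$. By the formula, it would also be stable under $[g_0,\cdot]$, which contradicts the rank condition. So there is a $Z$ with $\varphi_Z\equiv0$ for which $\nu=(\lambda[g_i,Z])_{i\ge1}$ is nonzero at some time. Take that time to be $0$.

Fix $Z$. On the open set of triples $(x(0),\lambda(0),p)$ where $Y_\kappa\ne0$ and $\nu\neq0$, consider the map to $(\varphi_Z(0),\dots,\varphi_Z^{(2n)}(0))\in\R^{2n+1}$. Let $\ell$ be an affine function with $\ell(x(0))=0$ and $Y_\kappa\ell(x(0))=1$. Vary $p$ in the direction $e\,\ell^j/j!$, where $e\in\R^m$. To first order, the control changes by $e\,t^j/j!+O(t^{j+1})$, and $(x,\lambda)$ changes by $O(t^{j+1})$. So $\varphi_Z^{(j)}(0)$ changes by $\nu\cdot e$, and the lower derivatives do not change.

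The map is therefore a submersion. Its zero set has codimension $2n+1$, while $(x(0),\lambda(0))$ accounts for only $2n$ variables. The projection of the zero set to the space of polynomials is thus null. There are only countably many $Z$.
\end{proof}

\begin{lemma}\label{lem:funnel}
Let $\kappa$ take values in $\intr U$ and have no abnormal arc. Let $\mathcal T=[a,b]\times\{|\xi|\le R\}$ be a flow box in which $Y_\kappa=\partial/\partial s$. There is $r\in(0,R)$ with the following property. For every $r'>0$, one can modify $\kappa$ smoothly in a compact subset of $\intr\mathcal T$, keeping its values in $U$, so that every trajectory entering at $s=a$ with $|\xi|\le r$ crosses $\mathcal T$ and exits at $s=b$ with $|\xi|<r'$.
\end{lemma}
\begin{proof}
Write $g_i=(a_i,b_i)$ in the coordinates $(s,\xi)$. Choose $\eta>0$ so that $\kappa+v\in U$ and $1+\sum_iv_ia_i>0$ on $\mathcal T$ whenever $|v|\le\eta$. With the input $\kappa+v$,
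\[
\frac{d\xi}{ds}=\frac{\sum_iv_ib_i}{1+\sum_iv_ia_i}.
\]
Over every subinterval, the vectors $b_i(s,0)$, $i\ge1$, span $\R^{n-1}$. Otherwise a nonzero constant covector $(0,\lambda')$ would annihilate $g_1,\dots,g_m$ and $Y_\kappa$, and hence $g_0$, along part of the axis. This covector solves the adjoint equation of $Y_\kappa$. The terms of that equation containing $d\kappa$ vanish, so the arc would be abnormal.

Say that a compact set $K\subset\R^{n-1}$ is \emph{compressible from $s'$} if, for every $r'>0$, some smooth $v(s,\xi)$ takes $\{s'\}\times K$ into $\{b\}\times\{|\xi|<r'\}$. Here $|v|<\eta$, and $v$ must have compact support in $(s',b)\times\{|\xi|<R\}$. Such a set is also compressible from every earlier time. The set $\{0\}$ is compressible from every time.

Suppose that $\Lambda\ni0$ is a submanifold of dimension less than $n-1$, and that a compact neighborhood $K$ of $0$ in $\Lambda$ is compressible from some $s'>a$. We show that the same holds in one dimension more. This proves the lemma by induction.

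Choose $s_0\in(a,s')$ and $i$ with $b_i(s_0,0)\notin T_0\Lambda$. Choose a smooth function $\theta$ near $0$, vanishing on $\Lambda$, and $s_1\in(s_0,s')$, such that $d\theta\cdot b_i\ne0$ on $[s_0,s_1]\times\{0\}$. Use only the $i$th input. Near the axis, a smooth invertible change of small inputs $v_i\mapsto w$, fixing zero, gives
\[
\frac{d\xi}{ds}=w\,\frac{b_i}{d\theta\cdot b_i},\qquad\frac{d\theta}{ds}=w .
\]
Let $\zeta:[s_0,s_1]\to[0,1]$ be smooth, equal to $1$ near $s_0$ and to $0$ near $s_1$. For $\epsilon\in[0,1]$, put $\zeta_\epsilon=\epsilon+(1-\epsilon)\zeta$. Apply $w=\zeta_\epsilon'(s)\theta(\xi_0)$ from $\xi(s_0)=\xi_0$, and let $\pi_\epsilon(\xi_0)=\xi(s_1)$. This map is smooth in $(\epsilon,\xi_0)$. The input and the displacement are $O(|\xi_0|)$, uniformly in $\epsilon$.

Along these trajectories, $\theta(\xi(s))=\zeta_\epsilon(s)\theta(\xi_0)$. For $\epsilon>0$, they are therefore generated by the smooth feedback $w=\zeta'_\epsilon\theta(\xi)/\zeta_\epsilon$. For $\epsilon=0$, the map $\pi_0$ is a smooth local retraction onto $\{\theta=0\}$. Thus $\Lambda^+=\pi_0^{-1}(\Lambda)$ is, near $0$, a submanifold of dimension $\dim\Lambda+1$.

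Take a compact neighborhood $K^+$ of $0$ in $\Lambda^+$ with $\pi_0(K^+)\subset K$. Take it so small that its trajectories satisfy $|v|<\eta$ and $|\xi|<R$ for all $\epsilon$. Given $r'$, the modification that works for $K$ also works for an open neighborhood of $K$ in $\R^{n-1}$. That neighborhood contains $\pi_\epsilon(K^+)$ for some $\epsilon>0$. On $[s_0,s_1]$, use the feedback for this $\epsilon$, cut off outside a small neighborhood of the trajectories from $K^+$. Hence $K^+$ is compressible from $s_0$.
\end{proof}

\subsection{The terminal patch}
\emph{Step 1: windows.} For $j\ge0$, let
\[
S_j=\{2^{-j-1}\le|x|_\A\le2^{-j}\},\qquad W_j=\{2^{-j-3/2}<|x|_\A<2^{-j+1/2}\}.
\]
The sets $W_j$ with $j$ even are pairwise disjoint. By the rank condition and \citet{Krener}, each $x\in S_j$ has a trajectory in $W_j$, made of $n$ arcs with constant controls, whose endpoint has rank $n$ as a function of the durations. By the implicit function theorem, all points near $x$ can be steered within $W_j$ to all points near that endpoint.

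By compactness, there are finitely many nonempty open subsets of $W_j$, called \emph{windows}, such that each point of $S_j$ can be steered within $W_j$ to every point of some window. Mark one point in each window.

\emph{Step 2: rays.} Choose $\rho_j$ strictly decreasing to $0$ such that each state with $|x|_\A\le\rho_j$ has a trajectory tending to $\A$ in $\{|x|_\A<2^{-j}\}$. Apply Lemmas~\ref{lem:chain} and \ref{lem:gen} with
\[
K=\{\rho_{j+1}\le|x|_\A\le\rho_j\},\quad G=\{0<|x|_\A<\rho_{j+1}\},\quad W=\{0<|x|_\A<2^{-j}\}.
\]
Order these blocks so that larger $j$ comes first, and append countably many blocks covering the rest of $X$. This is a patch system with no terminal patch. Its ideal trajectories pass through infinitely many blocks, so they tend to $\A$. Those starting in $\{|x|_\A\le\rho_j\}$ remain in $\{|x|_\A<2^{-j}\}$.

By Lemma~\ref{lem:sard}(a), we can choose levels for which all marked points are regular. Call their ideal trajectories \emph{rays}. Each ray is injective, because the index is nonincreasing and $h_\alpha$ decreases strictly while the index is $\alpha$. The rays are closed in $X$ and form a locally finite family. By uniqueness in both time directions in $\mathcal O$, two rays that meet are nested. Keep the maximal ones. They are disjoint and contain all marked points.

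\emph{Step 3: tubes.} On each ray, choose successive disjoint compact arcs $J_1,J_2,\dots$ that avoid $\Sigma$ and tend to $\A$. Let $L_k$ be the closed arc between $J_k$ and $J_{k+1}$. Choose the arcs so that $|x|_\A$ varies by a factor of at most $2$ on each $J_k\cup L_k$, and so that each window whose marked point is on the ray contains some $J_k$.

Take neighborhoods $N_k$ of $J_k\cup L_k$, relatively compact in $\mathcal O$, on which $|x|_\A$ varies by a factor of at most $4$. Take them disjoint for different rays. They form a locally finite family in $X$. Around the $J_k$, take pairwise disjoint compact flow boxes $\mathcal T_k\subset N_k\setminus\Sigma$ that meet the ray only in $J_k$. Each $\mathcal T_k$ is to lie in the windows assigned to $J_k$. Lemma~\ref{lem:funnel} gives an entrance radius $r_k$ for $\mathcal T_k$.

Now smooth the feedback on $\mathcal O$, leaving it unchanged near the boxes. By (S2) and the closure theorem, a fine enough smoothing has the following property for every ray and every $k$. The trajectory from the end of $J_k$ stays in $N_k$, and outside the boxes, until it enters $\mathcal T_{k+1}$ with $|\xi|<r_{k+1}$. By continuity, the same holds for all trajectories leaving $\mathcal T_k$ with $|\xi|<r_k'$, for some $r_k'>0$.

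Finally, modify the feedback in each $\mathcal T_k$ by Lemma~\ref{lem:funnel}, with exit radius $r'_k$. These choices are not circular, because $r_k$ does not depend on $r_k'$. Call the resulting smooth feedback $\kappa_0$. Every trajectory from the entrance disc $\{|\xi|\le r_1\}$ of $\mathcal T_1$ runs through $N_1,N_2,\dots$ and crosses each box exactly once. It therefore tends to $\A$.

\emph{Step 4: the function $h_0$.} Multiply $Y_{\kappa_0}$ by a positive function that makes it complete on $\mathcal O$, and let $\sigma$ be the time of the new flow. For each ray, this flow embeds $(0,\infty)\times\{|\xi|<r_1\}$ as an open tube. Let $O_0$ be the disjoint union of these tubes. On each of them, put
\[
h_0(\sigma,\xi)=\frac{|\xi|^2}{r_1^2-|\xi|^2}-\log\frac{\sigma}{\sigma_0}.
\]
Take $\sigma_0>0$ so small that the trajectory $\xi=0$ enters $\{h_0<-1\}$ before it leaves $\mathcal T_1$. Then the core $P_0$ meets every box, and hence every window.

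Along trajectories, $h_0$ decreases to $-\infty$ with negative derivative. In each tube, $\{h_0\le1,\ \sigma\le T\}$ is compact, and $\{\sigma\ge T\}$ approaches $\A$ uniformly as $T\to\infty$. Only finitely many tubes leave any given neighborhood of $\A$. Hence $B_0\cup\A$ is compact, and $B_0$ is closed in $X$. Property (ii) holds on $O_0$ by the stability of the rays and the choice of the $N_k$. Thus (P3) holds.

\subsection{End of the proof}
We build a second patch system, starting with this terminal patch. By Step~1, Lemma~\ref{lem:chain} applies with $K=S_j$, $G=P_0$ and $W=W_j$. List first all the blocks with $j$ even, and then all those with $j$ odd, each time in increasing order of $j$. Then list countably many blocks that cover $\{|x|_\A\ge1\}$, with $G=P_0$ and $W=X$. These exist because each such state can reach $S_0$, and hence $P_0$. The index set is well ordered, and (P1) holds.

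Lemmas~\ref{lem:sard} and \ref{lem:smooth} give a sequence of pairs $(\Omega_q,\kappa_q)$. Each domain has full measure, and any $n+1$ of them cover $X$. Properties (i) and (iii) hold with $F=\{h_0\le-1\}$.

It remains to check (ii). Let $j$ be even, and consider a trajectory starting with $|x|_\A\le2^{-j-1}$. Suppose that it reaches $S_j$ while its index is nonterminal. At that time its index belongs to an even block. Since the index is nonincreasing, this remains true until the index becomes $0$. During that interval the trajectory lies in the disjoint union of the even sets $W_i$, so it stays in $W_j$.

In all cases, therefore, $|x|_\A\le2^{-j+1/2}$ until the index becomes $0$. After that, the trajectory follows $\kappa_0$ in $O_0$, where (ii) holds. This proves (ii).

\section{Proof of Theorem \ref{thm:exp}}
Suppose that an exp-synergistic family exists. Then $\U_q(x)$ decays at the rate $\alpha_3/\alpha_2$ during flows, and drops by at least $\delta$ at jumps. This gives \eqref{ges} with finitely many jumps, so $\mathcal N=M$. Near $x^*$, every $(x,q)$ belongs to $C$. Thus $x^*$ is locally exponentially stable for $Y_{\kappa_q}$, whose linearization is then Hurwitz \citep[Corollary 4.3]{Khalil}. So the linearization of \eqref{sys} is stabilizable.

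Conversely, since $u^*\in\intr U$, linear feedback in a chart gives a $U$-valued local exponential stabilizer. Theorem~\ref{thm:loc} extends it to a central family of $n+1$ modes on $M$.

For each mode, let $\psi\ge0$ be smooth and proper on $\Omega_q$, and zero near $x^*$. Take a smooth $\varrho_q\ge|Y_{\kappa_q}\psi|$ that equals $|x|_\A^2$ near $x^*$ and is positive elsewhere. Define $V_q$ by \eqref{lyap}, with $\varrho_q$ and the flow of this mode. Near $x^*$, the flow and its derivative converge exponentially and the speed is $O(|x|_\A)$. So $V_q$ is $\mathcal C^1$, and it is comparable to $|x|_\A^2$ near $x^*$. It is also proper on $\Omega_q$, and $Y_{\kappa_q}V_q=-\varrho_q$.

Put $V_q=\infty$ off $\Omega_q$. By compactness, we can choose a finite $a>\max_M\min_qV_q$. Set
\[
\U_q=\frac{V_q}{a+V_q}\ \text{ on }\Omega_q,\qquad\U_q=1\ \text{ off }\Omega_q,\qquad\delta=\tfrac12 .
\]
These functions are continuous and satisfy \eqref{exp1}. Since $\min_q\U_q<1/2$, we have $\U_q<1$ on the compact set $C$. There, $x\in\Omega_q$ and $Y_{\kappa_q}\U_q=-a\varrho_q/(a+V_q)^2$, which gives \eqref{exp2}. After a jump, $\U_q(x)$ remains below $1/2$, so the solution never returns to $D$.

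\section{Proof of Proposition \ref{prop:low}}
Let $B'$ be an open coordinate ball about the target. By (ii), there is a smaller open ball $B$ such that the trajectories of all $N$ modes starting in $B$ remain in $B'$.

Consider a loop in $\Omega_q\cup B$. Either it lies in $\Omega_q$, or it consists of finitely many arcs in $B$ and arcs in $\Omega_q$ with endpoints in $B$. The stopped flow moves each piece lying in $\Omega_q$ into $B'$, while the endpoints in $B$ stay in $B'$. So the loop is homotopic in $M$ to a loop in $B'$, and it is null-homotopic.

Hence every class in $H^1(M;\mathbb Z_2)$ vanishes on $\Omega_q\cup B$, and lifts to $H^1(M,\Omega_q\cup B;\mathbb Z_2)$. These $N$ open sets cover $M$. A product of $N$ such classes therefore comes from $H^N(M,M;\mathbb Z_2)=0$, so $N>k$. For the projective space and the torus, one can take $k=n$.

\section{Proof of Proposition \ref{prop:ex}}
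Let $M=\mathbb S^1\times\mathbb S^1\times\R$, with coordinates $(y,z,r)$, and let $\A=\{r=0\}$. Choose the following smooth data.
\begin{itemize}
\item Bump functions $\chi_j:\R\to[0,1]$, supported in disjoint compact intervals of $(0,\infty)$, with $\chi_j(1/j)=1$. Put $\chi=\sum_j\chi_j$.
\item Functions $b_\pm(y)\ge0$, with compact support in $|y\mp\pi/2|<\pi/4$, that are positive at $\pm\pi/2$.
\item Functions $d^j_\pm(z)\ge0$ with $d^j_+d^j_-=0$ and $d^j_\pm(z^j_\pm)=2$. Here $(z_+^j,z_-^j)$ runs through every pair of distinct rational angles infinitely often.
\end{itemize}
For $|u_1|\le1/2$ and $|u_2|\le1$, consider
\[
\dot y=\chi(r)\sin2y+u_1,\qquad\dot z=0,\qquad
\dot r=(1-\chi(r))u_2+\sum_{j,\pm}\chi_j(r)\,b_\pm(y)\big(d^j_\pm(z)+u_2\big).
\]
Multiply the right-hand side by a function of $r$ that is positive for $r\ne0$, and so flat at $0$ that the system is smooth on $M$ and vanishes on $\A$.

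This system is asymptotically controllable. Where $\chi=0$, both $y$ and $r$ can be moved freely. From within the $j$th bump, steer $y$ to $\pm\pi/2$ and raise $r$ just above the bump. There, move $y$ to the value $\pm\pi/2$ for which $d^j_\pm(z)=0$, and lower $r$ through the bump. Repeating this gives convergence, with small excursions from states near $\A$.

Now consider the wall $\{r=1/j\}$. Its part where $|y|\le\pi/4$ or $|y-\pi|\le\pi/4$ is backward invariant for every control, so it cannot be entered. A trajectory passing from above the wall to below it therefore has algebraic numbers $n_+$ and $n_-$ of downward crossings through the two remaining annuli, about $y=\pm\pi/2$. They satisfy $n_++n_-=1$, and they are constant in continuous families of such trajectories.

For $z=z^j_+$, we have $\dot r\ge0$ on the first annulus, so $n_+\le0$. For $z=z^j_-$, we likewise have $n_-\le0$, so $n_+\ge1$.

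Suppose that the domain of a mode contains a point with $r>0$. It then contains a compact segment along which only $z$ varies. Choose $j$ with $1/j<r$ such that $z^j_+$ and $z^j_-$ both occur on this segment. By uniform attraction, all trajectories from the segment are below the wall at some common time. So $n_+$ is constant on the segment, which is a contradiction.

\end{document}
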